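# EXACT BREAKDOWN POINTS FOR THE NORMALIZED SCATTER OF CENTERED MULTIVARIATE GENERALIZED GAUSSIAN FITS WITH LEARNED SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the shape parameter of a multivariate generalized Gaussian distribution is held fixed, one outlier can ruin the maximum likelihood estimator (MLE) of the scatter matrix. The shape is often learned together with the scatter, and the effect of this on robustness seems not to have been examined. We determine it for centered data in dimension $p\ge2$, with the shape ranging over $(0,1]$ and the scatter considered up to scale. At elliptical laws satisfying mild moment conditions, the joint MLE has breakdown point exactly $1/p$, the same as Tyler's estimator. The block majorization minimization algorithm of Wang, Zhang, Zhao, and Sun, started from the Gaussian fit, has a strictly smaller breakdown point, which we also find exactly. It always exceeds $0.158/p$, and it is about $0.449/p$ for Gaussian data in high dimension. A one-dimensional search before the first iteration restores the value $1/p$. Finally, at a generalized Gaussian law with shape in $(0,1]$, the maximum bias of all three estimators under a contamination fraction $\varepsilon\to0$ is asymptotic to $\kappa/\log(1/\varepsilon)$, with an explicit constant $\kappa$.

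## I. INTRODUCTION

The multivariate generalized Gaussian distribution (MGGD) [1] is a standard model for non-Gaussian data in signal and image processing. A centered MGGD on $\mathbb R^p$ has density

$$f(\mathbf x;\boldsymbol\Sigma,\beta)=\frac{\beta\,\Gamma(\frac p2)}{2^{\frac p{2\beta}}\pi^{\frac p2}\Gamma(\frac p{2\beta})\det(\boldsymbol\Sigma)^{\frac12}}\exp\Big[-\frac12(\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x)^\beta\Big],\tag{1}$$

with scatter matrix $\boldsymbol\Sigma\succ\mathbf 0$ and shape parameter $\beta$. The value $\beta=1$ gives the Gaussian, and smaller values give heavier tails.

For a given $\beta$, existence and uniqueness of the maximum likelihood estimator (MLE) of $\boldsymbol\Sigma$ were studied in [2], [3]. Wang, Zhang, Zhao, and Sun [4] showed that the negative log-likelihood is strictly convex in $\beta$, and proposed block majorization minimization (BMM) algorithms that learn $\beta\in(0,1]$ along with the other parameters. They assessed the scatter estimate after normalizing it by its trace, using uncontaminated data.

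Resistance to outliers is commonly measured by the breakdown point [5]. Maronna's monotone M-estimators of scatter have breakdown point at most $1/(p+1)$ [6], and the exact values are given in [7]. Tyler's estimator of normalized scatter [8] attains $1/p$ [9]. Higher values are reached by estimators of other types, such as S-estimators [10]. For every fixed $\beta$, the MGGD estimator has breakdown point zero, and in [11] it is made robust by adding a perturbation parameter for each sample. Learning a tail parameter can itself be harmful: for the Student $t$ model, it makes the influence function unbounded [12].

To our knowledge, the breakdown point of the MGGD fit with a learned shape has not been studied. The scatter equation formally becomes Tyler's equation at $\beta=0$ [2]. This does not tell us whether outliers drive $\beta$ down fast enough to protect the scatter, or whether a local algorithm will follow.

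In this paper, we answer both questions for centered data and normalized scatter. At elliptical laws with mild moment conditions, learning $\beta$ raises the breakdown point of the MLE from $0$ to $1/p$ (Theorem 5). BMM attains this value from a suitable start, but from the Gaussian start it breaks down at a smaller, explicit threshold (Theorem 6). At an MGGD, the maximum bias vanishes like $1/\log(1/\varepsilon)$, and we find the constant (Theorem 8). The main observation is that the likelihood equation for $\beta$ bounds the relative entropy of the weights given to the data.

## II. PROBLEM FORMULATION

Throughout, $p\ge2$. A law on $\mathbb R^p\setminus\{\mathbf 0\}$ is called *admissible* if $E\|\mathbf x\|^3$ and $E|\log\|\mathbf x\||$ are finite. This includes all MGGDs and all empirical laws of nonzero samples. Let $P$ be admissible and not concentrated on a proper subspace, and write

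$$y=\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x,\qquad z=\frac p{2\beta}.$$

Up to an additive constant, the MLE problem for (1) is

$$\underset{\boldsymbol\Sigma\succ\mathbf 0,\ 0<\beta\le1}{\text{minimize}}\quad F(\boldsymbol\Sigma,\beta)=\log\Gamma(1+z)+z\log2+\tfrac12\log\det\boldsymbol\Sigma+\tfrac12E\,y^\beta,\tag{2}$$

where $E$ is expectation under $P$. A point is *stationary* if $\nabla_{\boldsymbol\Sigma}F=\mathbf 0$ and $\partial_\beta F\le0$, with equality when $\beta<1$. For centered data, both algorithms of [4] reduce to the following one.

> **Algorithm 1** BMM for Problem (2) [4]
>
> Given $(\boldsymbol\Sigma_0,\beta_0)$, repeat for $t=0,1,\dots$
>
> 1) $\boldsymbol\Sigma_{t+1}=\beta_tE\big[(\mathbf x^T\boldsymbol\Sigma_t^{-1}\mathbf x)^{\beta_t-1}\mathbf x\mathbf x^T\big]$
>
> 2) $\beta_{t+1}=\arg\min_{0<\beta\le1}F(\boldsymbol\Sigma_{t+1},\beta)$

**Three Estimators.** We allow estimators to be set-valued.

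- The *MLE* is the set of global minimizers of (2).
- *BMM with the Gaussian start* is the set of limit points of Algorithm 1 when $\beta_0=1$, so that $\boldsymbol\Sigma_1=E\,\mathbf x\mathbf x^T$.
- *BMM with the profiled start* is the set of limit points when $\boldsymbol\Sigma_0=m_0\mathbf V_0$ and $(m_0,\beta_0)$ minimizes $F(m\mathbf V_0,\beta)$. Here $\mathbf V_0\succ\mathbf 0$ is any fixed matrix of determinant one. By (7) below, this is a one-dimensional minimization.

Limit points are taken in the feasible set of (2).

**Contamination.** Let $P_*$ be an admissible centered elliptical law, with expectation $E_*$. Problem (2) and Algorithm 1 are equivariant under invertible linear maps, so we take $P_*$ to be spherical. The error in the normalized scatter is then measured by

$$b(\boldsymbol\Sigma)=\log\big(\lambda_{\max}(\boldsymbol\Sigma)/\lambda_{\min}(\boldsymbol\Sigma)\big).$$

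The *maximum bias* $B(\varepsilon)$ of an estimator is the supremum of $b$ over its values at the laws

$$P=(1-\varepsilon)P_*+\varepsilon Q,\qquad Q\text{ admissible}.\tag{3}$$

As in [7], nonexistence counts as infinite bias. The *breakdown point* is $\inf\{\varepsilon:B(\varepsilon)=\infty\}$.

For a sample of size $N$, the breakdown point is the least $k/N$ such that replacing $k$ points by arbitrary nonzero points can make $b$ arbitrarily large or the estimator empty. A sample is in *general position* if any $p$ of its points are linearly independent.

## III. AN ENTROPY BOUND AT STATIONARY POINTS

Let $\psi$ be the digamma function, and define

$$g(\beta)=\psi(1+z)-\log z,\quad g(0)=0,\qquad h(z)=\log\Gamma(1+z)-z\log z+z.$$

We use three elementary facts.

*Fact 1:* By Binet's formula [13, Sec. 5.9],
$$g(\beta)=\int_0^\infty e^{-zv}\Big(\frac1v-\frac1{e^v-1}\Big)\mathrm dv.$$
The bracket decreases from $\frac12$ to $0$, since its derivative is $(2\sinh\frac v2)^{-2}-v^{-2}<0$. Hence $zg$ increases to $\frac12$ as $z\to\infty$. In particular, $0<g(\beta)<\beta/p$, the ratio $g(\beta)/\beta$ decreases in $\beta$, and it tends to $1/p$ as $\beta\to0$.

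*Fact 2:* We have $h(0+)=0$, $h(1)=1$, and $h'(z)=\psi(1+z)-\log z$. By Fact 1, $h$ is increasing, unbounded, and concave, hence subadditive. Also $h(z)\le1+\frac12\log z$ for $z\ge1$.

*Fact 3:* Let $Y>0$ satisfy $E[(1+Y)|\log Y|]<\infty$. Then $K(\beta)=\log EY^\beta$ is convex and continuously differentiable on $[0,1]$. The weight $w=Y^\beta/EY^\beta$ satisfies
$$0\le E[w\log w]=\beta K'(\beta)-K(\beta)\le\beta\big(K'(\beta)-K'(0)\big).$$

For a pair $(\boldsymbol\Sigma,\beta)$, define the weight and direction of $\mathbf x$ by
$$w=y^\beta/E\,y^\beta,\qquad\mathbf u=\boldsymbol\Sigma^{-1/2}\mathbf x/\sqrt y.$$
Neither depends on the scale of $\boldsymbol\Sigma$. The weight of a set is the $P$-integral of $w$ over it.

**Lemma 1.** *If $\nabla_{\boldsymbol\Sigma}F=\mathbf 0$, then*

$$E[w\,\mathbf u\mathbf u^T]=\mathbf I/p,\qquad\beta\,\partial_\beta F=z\big(E[w\log w]-g(\beta)\big).\tag{4}$$

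*In particular, no line through the origin has weight above $1/p$. At a stationary point,*

$$E[w\log w]\le g(\beta)<1/p,\tag{5}$$

*and the first inequality is an equality if $\beta<1$.*

*Proof:* The condition $\nabla_{\boldsymbol\Sigma}F=\mathbf 0$ reads $\beta E[y^\beta\mathbf u\mathbf u^T]=\mathbf I$. Its trace gives $Ey^\beta=2z$, and the first identity follows. At any point,

$$\beta\,\partial_\beta F=\tfrac12E[y^\beta\log y^\beta]-z\big(\psi(1+z)+\log2\big).\tag{6}$$

Substituting $y^\beta=2zw$ gives the second identity, and then (5). On a line, $\mathbf u\mathbf u^T$ is a constant rank-one projector, which gives the bound on its weight. ∎

Thus every stationary point solves Tyler's equation for a reweighted law, and the reweighting has relative entropy below $1/p$ however far away the outliers are. We also need the conclusions of [4, Theorem 3 and Proposition 4] for general $P$.

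**Lemma 2.** *The function $F$ is strictly convex in $\beta$. Algorithm 1 does not increase $F$, and its limit points are stationary.*

*Proof:* The function $\log\Gamma(1+z)+z\log2$ is convex in $z$, and strictly increasing because $\psi(1)+\log2>0$. Since $z$ is strictly convex in $\beta$ and $y^\beta$ is convex, the first claim follows. Moreover, $F\to\infty$ as $\beta\to0$, locally uniformly in $\boldsymbol\Sigma$. Both steps of Algorithm 1 are therefore well defined and continuous.

Step 1 gives the unique minimizer of the majorizer obtained by replacing $y^{\beta_t}$ with its tangent line at the current $y$. Hence $F$ strictly decreases except at fixed points, which are stationary. By monotonicity and continuity, $F$ takes the same value at a limit point and at its image. Every limit point is therefore fixed. ∎

## IV. THE BREAKDOWN POINT OF THE MLE

In this section, we compare the likelihood with Tyler's objective. Write $\boldsymbol\Sigma=m\mathbf V$ with $\det\mathbf V=1$, and let $\|Y\|_\beta=(EY^\beta)^{1/\beta}$. Eliminating the scale as in [2] gives

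$$\Phi(\mathbf V,\beta):=\min_{m>0}F(m\mathbf V,\beta)=h(z)+\frac p2\log\|\mathbf x^T\mathbf V^{-1}\mathbf x\|_\beta.\tag{7}$$

Tyler's estimator minimizes
$$T(\mathbf V)=\frac p2E\log\frac{\mathbf x^T\mathbf V^{-1}\mathbf x}{\mathbf x^T\mathbf x}.$$
The error term in the next comparison does not depend on $P$.

**Lemma 3.** *For all $\mathbf V$ with $\det\mathbf V=1$ and all $\beta\in(0,1]$,*

$$\Phi(\mathbf V,\beta)-\inf_{0<\beta'\le1}\Phi(\mathbf I,\beta')\ \ge\ T(\mathbf V)-\frac32-\log\Big(1+\frac{p\,b(\mathbf V)}4\Big).$$

*Proof:* Write $b=b(\mathbf V)$ and $\delta=\log(\mathbf x^T\mathbf x/\mathbf x^T\mathbf V^{-1}\mathbf x)$. Then $\delta$ takes values in an interval of length $b$, and $E\delta=-2T(\mathbf V)/p$. Set
$$\zeta=1+\frac{p^2b^2}{16},\qquad\gamma=\frac p{2\zeta},\qquad\frac1{\beta'}=\frac1\beta+\frac1\gamma.$$
Then $\beta'\in(0,1)$ and $p/(2\beta')=z+\zeta$. Hoeffding's lemma [14] gives $\log Ee^{\gamma\delta}\le\gamma E\delta+\gamma^2b^2/8$. By Hölder's inequality,
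$$\log\|\mathbf x^T\mathbf x\|_{\beta'}\le\log\|\mathbf x^T\mathbf V^{-1}\mathbf x\|_\beta+E\delta+\gamma b^2/8.$$
Since $h$ is subadditive, we obtain
$$\Phi(\mathbf I,\beta')\le\Phi(\mathbf V,\beta)-T(\mathbf V)+h(\zeta)+\frac{p^2b^2}{32\zeta}.$$
The last term is at most $\frac12$, and $h(\zeta)\le1+\log(1+pb/4)$ by Fact 2. ∎

Next we need linear growth of $T$. The argument is a uniform version of the standard coercivity proof for Tyler's objective; see, e.g., [15].

**Lemma 4.** *Consider either of the following settings:*

*(i) $P$ is given by (3), and $\rho=\varepsilon$;*

*(ii) $P$ is the empirical law of $N>p$ points in general position after $k$ replacements, and $\rho=(k+1)/N$.*

*If $\rho<1/p$, then*
$$\tfrac2pT(\mathbf V)\ge(1/p-\rho)\,b(\mathbf V)-C,$$
*with $C$ independent of the contamination. Moreover, $F$ has compact sublevel sets, so all three estimators are nonempty.*

*Proof:* Let $\mathbf V^{-1}$ have eigenvalues $e^{l_1}\le\dots\le e^{l_p}$ and orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_p$. Then $\sum_jl_j=0$ and $b=l_p-l_1$, so $l_p\ge b/p$. Put $\boldsymbol\theta=\mathbf x/\|\mathbf x\|$.

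In (i), use $\boldsymbol\theta^T\mathbf V^{-1}\boldsymbol\theta\ge e^{l_1}$ under $Q$, and $\boldsymbol\theta^T\mathbf V^{-1}\boldsymbol\theta\ge e^{l_p}(\mathbf v_p^T\boldsymbol\theta)^2$ under $P_*$. This gives $\frac2pT\ge l_p-\varepsilon b-C$ with $C=-E_*\log\theta_1^2<\infty$.

In (ii), general position and compactness give an $\eta\in(0,1]$ such that at most $j$ of the original directions are at distance less than $\eta$ from any subspace of dimension $j<p$. For a retained point, let $J$ be the least $j$ with $\operatorname{dist}(\boldsymbol\theta,\operatorname{span}(\mathbf v_1,\dots,\mathbf v_j))<\eta$. For a replaced point, let $J=1$. In both cases $\boldsymbol\theta^T\mathbf V^{-1}\boldsymbol\theta\ge\eta^2e^{l_J}$. For $1\le j<p$, we have $P(J\le j)\le(k+j)/N\le j\rho$. Summation by parts gives
$$E\,l_J=\sum_{j=1}^{p-1}\Big(\frac jp-P(J\le j)\Big)(l_{j+1}-l_j)\ge\Big(\frac1p-\rho\Big)b,$$
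so we may take $C=-2\log\eta$.

Finally, Jensen's inequality gives $F(m\mathbf V,\beta)\ge h(z)+T(\mathbf V)+pE\log\|\mathbf x\|$. On a sublevel set, $(\mathbf V,\beta)$ is thus confined to a compact set. On that set, $F\to\infty$ uniformly as $m\to0$ or $m\to\infty$. ∎

**Theorem 5** (Breakdown Point of the MLE)**.** *The following hold both for the MLE and for BMM with the profiled start.*

*(a) At every admissible centered elliptical law, the breakdown point is $1/p$.*

*(b) At every sample of $N>p$ points in general position, the breakdown point is $(\lceil N/p\rceil-1)/N$.*

*Proof:* Suppose first that $\rho<1/p$. Let $(m\mathbf V,\beta)$ be a global minimizer or any iterate from the profiled start. Since $\mathbf x^T\mathbf V_0^{-1}\mathbf x\le e^{b(\mathbf V_0)}\mathbf x^T\mathbf x$,
$$\Phi(\mathbf V,\beta)\le\inf_{\beta'}\Phi(\mathbf V_0,\beta')\le\inf_{\beta'}\Phi(\mathbf I,\beta')+\tfrac p2b(\mathbf V_0).$$
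Lemmas 3 and 4 now give
$$\frac p2\Big[\Big(\frac1p-\rho\Big)b(\mathbf V)-C\Big]\le\frac p2b(\mathbf V_0)+\frac32+\log\Big(1+\frac{p\,b(\mathbf V)}4\Big).$$
This bounds $b(\mathbf V)$ independently of the contamination.

For the converse, fix $L<\infty$. It suffices to find a contamination for which no stationary point has $b\le L$.

In (a), take $\varepsilon=1/p$ and let $Q$ be the point mass at $R\mathbf e_1$. For large $R$, every $\boldsymbol\Sigma$ with $b\le L$ satisfies $y(R\mathbf e_1)>E_*y$. Then $y(R\mathbf e_1)^\beta>E_*y^\beta$ for all $\beta\in(0,1]$. The line through $\mathbf e_1$ has weight above $1/p$, so Lemma 1 rules out stationarity.

In (b), take $k=\lceil N/p\rceil-1$, so that $2\le k+1<N$. Keep $\mathbf x_1$ and move $k$ other points to $R\mathbf x_1$. The geometric mean of $y$ over these $k+1$ points is $R^{2k/(k+1)}y(\mathbf x_1)$. For large $R$ and $b\le L$, it exceeds the value of $y$ at every other point. By the arithmetic-geometric mean inequality, the line through $\mathbf x_1$ has weight above $(k+1)/N\ge1/p$ for every $\beta$, and Lemma 1 applies again. ∎

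**The Role of Small Shapes.** If $b$ stays bounded and $\beta$ stays away from zero, the weight of a receding outlier tends to one, contradicting Lemma 1. Hence fixing $\beta$, or imposing any positive lower bound on it, lets a single outlier cause breakdown. For the same reason, the shape estimate is not robust: below the breakdown point, it tends to zero as the outliers recede.

**The Role of the Location.** If the location is also free, the MLE does not exist. Indeed, centering at a sample point gives $\Phi\le h(z)+z\log(1-1/N)+O(1)\to-\infty$ as $\beta\to0$. This is why we work with the centered problem.

## V. THE BREAKDOWN POINT OF BMM WITH THE GAUSSIAN START

In this section, we determine how much contamination every stationary point can resist. We then show that the Gaussian start fails as soon as this level is exceeded.

**Splitting the Weights.** For a nonzero $\mathbf M\succeq\mathbf 0$ and $\beta\in[0,1]$, put
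$$\tilde w=\frac{(\mathbf x^T\mathbf M\mathbf x)^\beta}{E_*(\mathbf x^T\mathbf M\mathbf x)^\beta},\qquad\tilde{\mathbf u}=\frac{\mathbf M^{1/2}\mathbf x}{\|\mathbf M^{1/2}\mathbf x\|},$$
and define
$$D(\mathbf M,\beta)=E_*[\tilde w\log\tilde w],\qquad\mathbf A(\mathbf M,\beta)=E_*[\tilde w\,\tilde{\mathbf u}\tilde{\mathbf u}^T].$$
Both are invariant under scaling of $\mathbf M$. They are jointly continuous by dominated convergence, since $P_*$ gives no mass to proper subspaces. We abbreviate
$$D_0(\beta)=D(\mathbf I,\beta),\qquad D_1(\beta)=D(\mathbf I-\mathbf e_1\mathbf e_1^T,\beta),$$
$$d(\omega,\varepsilon)=\omega\log\frac\omega\varepsilon+(1-\omega)\log\frac{1-\omega}{1-\varepsilon}.$$

Consider a stationary point for (3). Let $\mathbf M$ be the multiple of $\boldsymbol\Sigma^{-1}$ with trace $p$, and let $\omega=\varepsilon E_Qw$ be the weight of the contamination. Splitting the expectations in Lemma 1, and applying Jensen's inequality to $E_Q[w\log w]$, gives

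$$(1-\omega)\mathbf A(\mathbf M,\beta)+\omega\mathbf U=\mathbf I/p,\qquad\mathbf U\succeq\mathbf 0,\quad\operatorname{tr}\mathbf U=1,\tag{8}$$

$$d(\omega,\varepsilon)+(1-\omega)D(\mathbf M,\beta)\le g(\beta).\tag{9}$$

If $Q$ is a point mass, then $\mathbf U$ has rank one. If also $\beta<1$, then (9) is an equality.

**The Threshold.** For $0<\varepsilon\le1/p$, define

$$\Lambda(\varepsilon)=\min_{1/p\le\omega\le1,\ 0\le\beta\le1}\big\{d(\omega,\varepsilon)+(1-\omega)D_1(\beta)-g(\beta)\big\}.\tag{10}$$

**Theorem 6** (Breakdown Point of BMM)**.** *Let $P_*$ be an admissible centered elliptical law.*

*(a) The function $\Lambda$ has a unique zero $\varepsilon_G$, and $0.158/p<\varepsilon_G<1/p$.*

*(b) If $\varepsilon<\varepsilon_G$, then $b$ is bounded over all $Q$ and all stationary points.*

*(c) If $\varepsilon_G<\varepsilon<1/p$, there are admissible laws $Q_R$ and a constant $C$ such that, for all large $R$, the iterates from the Gaussian start satisfy $b(\boldsymbol\Sigma_t)\ge2\log R-C$ for every $t\ge1$.*

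*Consequently, BMM with the Gaussian start has breakdown point exactly $\varepsilon_G$.*

*Proof of (a):* The expression in (10) is continuous and strictly decreasing in $\varepsilon$, and the minimum is over a compact set. Hence $\Lambda$ is continuous and strictly decreasing. As $\beta\to0$, Facts 1 and 3 give $g(\beta)\sim\beta/p$ and $D_1(\beta)=o(\beta)$. Taking $\omega=1/p$ shows that $\Lambda(1/p)<0$. On the other hand, for $\omega\ge1/p$ and $0<c\le0.158$,

$$p\,d(\omega,c/p)\ge p\,d(1/p,c/p)\ge c-1-\log c>1.\tag{11}$$

Since $g<1/p$, this gives $\Lambda(0.158/p)>0$.

*Proof of (b):* Suppose that $b\to\infty$ along a sequence of contaminations and stationary points. Along a subsequence, $(\mathbf M,\beta,\omega,\mathbf U)$ converges. The limit satisfies (8) and (9), and its matrix $\mathbf M$ is singular. After a rotation, we may assume $\mathbf M\mathbf e_1=\mathbf 0$. Then $A_{11}=0$, so (8) forces $\omega\ge1/p$.

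Let $s=x_2^2+\dots+x_p^2$. The form $\mathbf x^T\mathbf M\mathbf x$ is the product of $s$ and a function of the direction of $(x_2,\dots,x_p)$. These factors are independent under $P_*$. The entropy in Fact 3 is nonnegative and additive over independent factors, so $D(\mathbf M,\beta)\ge D_1(\beta)$. Now (9) gives $\Lambda(\varepsilon)\le0$, a contradiction.

*Proof of (c):* Choose $(\omega,\bar\beta)$ at which the expression in (10) is negative. Then $\bar\beta>0$. Also $\omega<1$, because $d(1,\varepsilon)>\log p>1/p$. Define $\varepsilon_1\le\varepsilon$ and $r>0$ by
$$\varepsilon_1=\frac\varepsilon{p\omega},\qquad r^{2\bar\beta}=\frac{\omega(1-\varepsilon)}{\varepsilon(1-\omega)}E_*s^{\bar\beta}.$$
Let $\varepsilon Q_R$ place mass $\varepsilon_1$ at $R\mathbf e_1$ and spread mass $\varepsilon-\varepsilon_1$ uniformly over the sphere of radius $r$ in $\mathbf e_1^\perp$.

Multiply the first coordinate by $\tau=1/R$, and call the resulting law $P_\tau$. It is invariant under the orthogonal group of $\mathbf e_1^\perp$. Hence, for $t\ge1$, the iterates have the form $\operatorname{diag}(e^{\xi_1},e^{\xi_2}\mathbf I_{p-1})$. We will trap $\boldsymbol\xi=(\xi_1,\xi_2)$ in a rectangle that does not depend on $\tau$.

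*Step 1: the scatter update at $\tau=0$.* The limiting law has two parts: an atom of mass $\varepsilon_1$ at $\mathbf e_1$, and a measure $\nu$ of mass $1-\varepsilon_1$ on $\mathbf e_1^\perp$. The scatter update with shape $\beta$ is

$$\boldsymbol\xi\mapsto(1-\beta)\boldsymbol\xi+\beta\,\boldsymbol\xi^*(\beta),\tag{12}$$

where
$$\xi_1^*(\beta)=\frac1\beta\log(\beta\varepsilon_1),\qquad\xi_2^*(\beta)=\frac1\beta\log\Big(\frac\beta{p-1}\int\|\mathbf x\|^{2\beta}\mathrm d\nu\Big).$$
Both coordinates of $\boldsymbol\xi^*$ increase on $(0,1]$. Indeed, $\beta^{-1}\log(a\beta)$ increases there when $0<a\le1$, and $L^\beta$ means under the probability measure $\nu/(1-\varepsilon_1)$ are nondecreasing.

*Step 2: the shape update at $\tau=0$.* At $(\boldsymbol\xi^*(\bar\beta),\bar\beta)$ we have $\nabla_{\boldsymbol\Sigma}F=\mathbf 0$. There $w(\mathbf e_1)=1/(p\varepsilon_1)=\omega/\varepsilon$. On $\mathbf e_1^\perp$, the weight is proportional to $\|\mathbf x\|^{2\bar\beta}$ and integrates to $1-1/p$. By the choice of $r$, it equals
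$$w=\frac{1-\omega}{1-\varepsilon}\cdot\frac{\|\mathbf x\|^{2\bar\beta}}{E_*s^{\bar\beta}},$$
which is $\omega/\varepsilon$ on the sphere of radius $r$. Therefore
$$E[w\log w]=d(\omega,\varepsilon)+(1-\omega)D_1(\bar\beta)<g(\bar\beta),$$
and (4) shows that $\partial_\beta F<0$ at this point.

Let $Y$ denote $y^{\bar\beta}$ at this point. Its conditional means on the two parts are $1/(\bar\beta\varepsilon_1)$ and $(p-1)/(\bar\beta(1-\varepsilon_1))$, both at least one. By Jensen's inequality, $\int Y\log Y\ge0$ on each part.

Now let $\eta>0$ and let $\boldsymbol\xi\ge\boldsymbol\xi^*(\bar\beta)-\eta$ coordinatewise. On each part, $y^{\bar\beta}$ becomes $\lambda Y$ for a constant $0<\lambda\le e^\eta$, and
$$\int\lambda Y\log(\lambda Y)\le e^\eta\int Y\log Y+\eta e^\eta\int Y.$$
By (6), we can fix $\eta$ so small that $\partial_\beta F(\boldsymbol\xi,\bar\beta)<0$ throughout the rectangle
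$$\mathcal C=\{\boldsymbol\xi:\ \boldsymbol\xi^*(\bar\beta)-\eta\le\boldsymbol\xi\le\boldsymbol\xi^*(1)+\eta\}.$$

*Step 3: the trap for small $\tau$.* For every $\beta\in[\bar\beta,1]$, the map (12) sends $\mathcal C$ into itself, at distance at least $\bar\beta\eta$ from its boundary. The scatter update and $\partial_\beta F$ are jointly continuous in $(\tau,\boldsymbol\xi,\beta)\in[0,1]\times\mathcal C\times[\bar\beta,1]$, by dominated convergence. Thus, for all small $\tau$, the scatter update still maps $\mathcal C\times[\bar\beta,1]$ into $\mathcal C$, and $\partial_\beta F(\cdot,\bar\beta)$ is still negative on $\mathcal C$.

By convexity in $\beta$, the shape update at any point of $\mathcal C$ is then at least $\bar\beta$. Hence Algorithm 1 leaves $\mathcal C\times[\bar\beta,1]$ invariant. When $\beta_0=1$, the matrix $\boldsymbol\Sigma_1$ does not depend on $\boldsymbol\Sigma_0$, so we may take the starting point in this set. Undoing the rescaling gives $b(\boldsymbol\Sigma_t)\ge2\log R-\max_{\mathcal C}|\xi_1-\xi_2|$, which proves (c).

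The last assertion follows from (b), (c), and Lemmas 2 and 4. ∎

For $\varepsilon_G<\varepsilon<1/p$, the MLE therefore has bounded bias, while the limit points from the Gaussian start can be arbitrarily far from it. The lower bound on $\varepsilon_G$ also has a finite-sample form that needs no model.

**Proposition 7.** *Suppose that $k$ of $N$ points in general position are replaced, where $k+1\le0.158N/p$. Then $b$ is bounded over all replacements and all stationary points.*

*Proof:* Otherwise, along a sequence with a fixed set of replaced indices, $\mathbf M$ converges to a matrix whose kernel has dimension $j$, with $1\le j<p$. At most $j$ retained points lie in this kernel. For the other retained points, $\mathbf u$ becomes orthogonal to it.

Take the trace over the kernel of the first identity in (4). It shows that at most $k+j\le j(k+1)$ points carry weight at least $j/p-o(1)$. Hence some $k+1$ points carry weight at least $1/p-o(1)$. Jensen's inequality gives $E[w\log w]\ge d(1/p,(k+1)/N)-o(1)$. By (11), this contradicts (5). ∎

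## VI. THE MAXIMUM BIAS UNDER SMALL CONTAMINATION

In this section, $P_*$ is a centered MGGD with shape $\beta_*\in(0,1]$. Then $\frac12\|\mathbf x\|^{2\beta_*}$ has a gamma law with parameter $z_*=p/(2\beta_*)\ge1$ [1]. The ratio $s/\|\mathbf x\|^2$ is independent of it and has a beta law with parameters $(\frac{p-1}2,\frac12)$. Using $\beta K'(\beta)-K(\beta)=\int_0^\beta tK''(t)\,\mathrm dt$ in Fact 3, we obtain

$$\begin{aligned}D_0(\beta)&=\int_0^{\beta/\beta_*}t\,\psi'(z_*+t)\,\mathrm dt,\\ D_1(\beta)&=D_0(\beta)+\int_0^\beta t\big[\psi'(\tfrac{p-1}2+t)-\psi'(\tfrac p2+t)\big]\mathrm dt.\end{aligned}\tag{13}$$

Define

$$\kappa=\max_{0\le\beta\le1}\ \frac{p(p+2)}{p+2\beta}\big(g(\beta)-D_0(\beta)\big).\tag{14}$$

Facts 1 and 3 show that $0<\kappa<1$.

**Theorem 8** (Maximum Bias)**.** *At a centered MGGD with shape $\beta_*\in(0,1]$, each of the three estimators satisfies*
$$B(\varepsilon)=\frac{\kappa+o(1)}{\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

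*Proof:* The estimators are nonempty by Lemma 4. Consider any sequence of contaminations with $\varepsilon\to0$, and any corresponding stationary points. By (9), $\omega\log(1/\varepsilon)-\log2\le d(\omega,\varepsilon)\le1/p$. Hence

$$\omega\to0,\qquad d(\omega,\varepsilon)=\omega\log(1/\varepsilon)+o(1).\tag{15}$$

*Step 1: $\mathbf M\to\mathbf I$.* By (8), every subsequential limit $(\mathbf M,\beta)$ satisfies $\mathbf A(\mathbf M,\beta)=\mathbf I/p$. Diagonalize this $\mathbf M$, and suppose it has eigenvalues $\lambda_1>\lambda_2\ge0$. Put $q=\sum_{j\ge3}\lambda_jx_j^2$ and $\phi(a,c)=a(a+c)^{\beta-1}$. The function $\phi$ is nonincreasing in $c$, and strictly increasing in $a$ when $c>0$. Hence, almost surely,
$$\phi(\lambda_1x_1^2,\ \lambda_2x_2^2+q)>\phi(\lambda_2x_1^2,\ \lambda_1x_2^2+q).$$
Take expectations and exchange $x_1$ and $x_2$ on the right. This gives $A_{11}>A_{22}$, a contradiction.

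*Step 2: the upper bound.* Write $\mathbf M=\mathbf I+\mathbf H$, so that $\operatorname{tr}\mathbf H=0$. The radius cancels in $\mathbf A$. A uniform unit vector satisfies $E[(\boldsymbol\theta^T\mathbf H\boldsymbol\theta)\boldsymbol\theta\boldsymbol\theta^T]=2\mathbf H/(p(p+2))$. Therefore, uniformly in $\beta\in[0,1]$,
$$\mathbf A(\mathbf I+\mathbf H,\beta)=\frac{\mathbf I}p+\frac{p+2\beta}{p(p+2)}\mathbf H+O(\|\mathbf H\|^2).$$
Since $\mathbf H\to\mathbf 0$, substitution into (8) gives first $\mathbf H=O(\omega)$ and then

$$b(\boldsymbol\Sigma)=\frac{p(p+2)}{p+2\beta}\,\omega\,\big(\lambda_{\max}(\mathbf U)-\lambda_{\min}(\mathbf U)\big)+O(\omega^2).\tag{16}$$

The eigenvalue difference is at most one. By (9) and (15), $\omega\log(1/\varepsilon)\le g(\beta)-D_0(\beta)+o(1)$. Thus $\limsup B(\varepsilon)\log(1/\varepsilon)\le\kappa$.

*Step 3: a sign property.* Let $\beta^\circ>0$ attain the maximum in (14). The integral formula for $\psi'$ gives
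$$t\,\psi'(z_*+t)=\int_0^\infty e^{-v}\chi(v/t)\,\mathrm dv,\qquad\chi(v)=\frac{v\,e^{-(z_*-1)v}}{e^v-1}.$$
Since $\chi$ decreases, the left side increases in $t$. By (13), $D_0(\beta)/\beta$ increases, while $g(\beta)/\beta$ decreases by Fact 1. Since $g(\beta^\circ)>D_0(\beta^\circ)$, we conclude that $g>D_0$ on $(0,\beta^\circ]$.

*Step 4: the lower bound.* Let $Q$ be the point mass at $R\mathbf e_1$, where $\varepsilon R^{2\beta^\circ}=1$, and consider any stationary points as $\varepsilon\to0$. Since $\mathbf M\to\mathbf I$, the ratio $\omega/(1-\omega)$ lies between two positive constant multiples of $\varepsilon R^{2\beta}=\varepsilon^{1-\beta/\beta^\circ}$. As $\omega\to0$, eventually $\beta<\beta^\circ\le1$. Hence $E[w\log w]=g(\beta)$, and (9) is an equality.

We claim that $\beta\to\beta^\circ$. Suppose a subsequence tends to some $\beta'\in(0,\beta^\circ)$. Then $\omega$ is bounded by a positive power of $\varepsilon$, so $d(\omega,\varepsilon)\to0$. Equality in (9) gives $D_0(\beta')=g(\beta')$, contrary to Step 3.

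Suppose instead that a subsequence tends to $0$. Put $K(t)=\log E(\mathbf x^T\mathbf M\mathbf x)^t$ and $K_*(t)=\log E_*\|\mathbf x\|^{2t}$. For fixed $t\in[0,\beta^\circ)$ we have $\varepsilon R^{2t}\log R\to0$, and hence $K'(t)\to K_*'(t)$. Facts 1 and 3 then give
$$\frac1p=\lim\frac{g(\beta)}\beta\le K_*'(t)-K_*'(0)$$
for every small $t>0$. This contradicts the continuity of $K_*'$ and proves the claim.

Equality in (9), together with (15), now gives $\omega\log(1/\varepsilon)\to g(\beta^\circ)-D_0(\beta^\circ)$. Since $\mathbf U$ has rank one, (16) yields $b(\boldsymbol\Sigma)\log(1/\varepsilon)\to\kappa$. This holds for every choice of stationary points, and hence for all three estimators. ∎

The constants in Theorems 6 and 8 have simple limits in high dimension.

**Proposition 9.** *Fix the shape $\beta_*\in(0,1]$ of the MGGD and let $p\to\infty$. Then $\kappa\to\beta_*/4$ and $p\,\varepsilon_G\to c_*$, where $c_*$ is the root in $(0,1)$ of*
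$$c-1-\log c=\beta_*/4.$$
*For Gaussian data, $c_*\approx0.449$.*

*Proof:* By Fact 1, (13), and $\psi'(v)=1/v+O(v^{-2})$, we have
$$p\,g(\beta)\to\beta,\qquad pD_0(\beta)\to\beta^2/\beta_*,\qquad pD_1(\beta)\to\beta^2/\beta_*,$$
uniformly on $[0,1]$. The maximum of $\beta-\beta^2/\beta_*$ is $\beta_*/4$, which gives the limit of $\kappa$.

Fix $c\in(0,1)$. For $\omega\ge1/p$ we have $\partial_\omega d(\omega,c/p)\ge\log(1/c)$, and this exceeds $\max D_1$ for large $p$. The minimum in (10) is then attained at $\omega=1/p$. Therefore $p\Lambda(c/p)\to c-1-\log c-\beta_*/4$, and the monotonicity of $\Lambda$ completes the proof. ∎

## VII. CONCLUSIONS

For centered data, learning the MGGD shape over all of $(0,1]$ gives the normalized scatter MLE the breakdown point of Tyler's estimator, although every fixed shape gives breakdown point zero. Whether BMM inherits this protection depends on its start: the profiled start attains $1/p$, and the Gaussian start attains exactly $\varepsilon_G<1/p$. The protection against small amounts of contamination is modest, since the worst-case bias at an MGGD decays only logarithmically. The breakdown behavior of the algorithms that also update the location remains open.
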